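# Optimal Degree Bounds for the Invariant Ideals of P-solvable Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ideal of polynomial invariants of a loop without branches whose assignments form a P-solvable recurrence in $s$ variables, for a given initial value over a field of characteristic zero. Moreno Maza and Xiao bounded the degree of this ideal in terms of the block structure of the recurrence and the multiplicative relation ideal of its eigenvalues. We replace their estimate by the exact maximum, for every block structure, every degree of the multiplicative relation ideal, and every dimension of the invariant ideal from $1$ to $s-1$. The extremal recurrences have rational coefficients, except for one family of curves that uses roots of unity. We also prove an optimal bound on the degrees of generators of the invariant ideal, linear in the degree of the primitive multiplicative relations. Given a bound on those relations, interpolation therefore computes the whole ideal, with no verification step.

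## 1 Introduction

Many methods for finding polynomial loop invariants search among polynomials of a prescribed degree, see for instance [11, 13, 14]. To know that such a search has found everything, one needs a degree bound. This article gives optimal bounds for loops without branches whose body is a P-solvable recurrence.

Consider such a recurrence in $s$ variables, with blocks of sizes $n_1,\dots,n_k$ and degrees $d_2,\dots,d_k\ge1$ (Definition 1). Let $\mathcal I$ be its invariant ideal. Let $m$ and $r$ be the degree and dimension of the multiplicative relation ideal of its eigenvalues. The main theorem of Moreno Maza and Xiao [11, Theorem 2], see also [12], states that
$$\deg\mathcal I\le m\,D_k^{\,r+1},\qquad\text{where } D_1=n_1,\quad D_j=d_jD_{j-1}+n_j. \tag{1}$$
The exponent drops to $r$ when the solution is purely exponential. The bound is attained in some examples, and we know of no better one in this generality.

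Our results are the following. Give each variable $x_i$ of the $j$-th block the weight $w_i=d_2\cdots d_j$, and put
$$B(\rho,q)=\frac{w_{s-\rho+1}\cdots w_s}{w_1\cdots w_{\rho-1}}\ \sum_{l=\rho}^{q}\frac1{w_l}.$$
Suppose that $\rho=\dim\mathcal I$ satisfies $1\le\rho\le s-1$. We prove (Theorem 1) that
$$\deg\mathcal I\le B(\rho,s)\ \text{ if } m=1,\qquad \deg\mathcal I\le m\,B(\rho,s-1)\ \text{ if } m\ge2,$$
and that $\deg\mathcal I\le mB(\rho,\rho)$ in the purely exponential case. Each bound is attained for every choice of the $n_j$, the $d_j$, $\rho$ and $m$ (Theorem 3). Roots of unity are used when $\rho=1$ and $m\ge3$, and all the other examples are rational.

Since $D_k=w_s\sum_{l=1}^s1/w_l$ and $\rho\le r+1$, we have $B(\rho,s)\le w_s^{\rho-1}D_k\le D_k^{r+1}$. The last inequality is strict as soon as $r\ge1$. Two special cases show the size of the gain.

| Recurrence | Bound (1) | Theorem 1 |
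|---|---|---|
| affine ($k=1$) | $m\,s^{r+1}$ | at most $m(s-\rho+1)$ |
| all $n_j=1$, all $d_j=d\ge2$ | more than $m\,d^{(s-1)(r+1)}$ | less than $2m\,d^{\rho(s-\rho)}$ |

An algorithm needs the degrees of generators. In [11] these are bounded through the assertion that a radical ideal is generated in degree at most its degree. This holds up to radical [6], but it fails in general [10]. We prove directly (Theorem 2) that $\mathcal I$ is generated in degree at most
$$\max(w_{s-1}+w_s,\ g\,w_s),$$
where $g\le(s-r)m$ is the largest degree of a primitive multiplicative relation among the eigenvalues. No power depending on $r$ remains. This bound is attained for every block structure with $s\ge2$ and every $g\ge1$. Section 4 applies it to the interpolation method.

We close with related work. The invariant ideal can be computed from closed forms by elimination [8, 9, 15], and such computations have been extended to general control flow [2]. Solvable maps can be linearized by adding monomials as variables [14]. For a linear map, Galuppi and Stanojkovski [4] showed that the components of the closure of its powers are points or toric varieties. Ait El Manssour, Kenison, Shirmohammadi and Varonka [1] used this structure to compute equations for the orbit closure of a rational linear loop in polynomial space. Our Proposition 1 is a non-linear counterpart of that structure, in the spirit of the Poincaré–Dulac normal form, with control of the weights. The use of circuits and sign-compatible sums comes from the theory of toric ideals [16, Chapter 4].

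## 2 Preliminaries

Throughout, $\mathbb K$ is a field of characteristic zero. The degree of a variety is the sum of the degrees of its irreducible components over $\overline{\mathbb K}$. The degree and dimension of an ideal are those of its variety.

### 2.1 Recurrences and their invariants

**Definition 1.** Split $x=(x_1,\dots,x_s)$ into consecutive blocks $\mathbf x_1,\dots,\mathbf x_k$ of sizes $n_1,\dots,n_k$. A recurrence $x(n+1)=F(x(n))$ is *P-solvable* if it has the form
$$\mathbf x_j(n+1)=M_j\,\mathbf x_j(n)+\mathbf f_j\big(\mathbf x_1(n),\dots,\mathbf x_{j-1}(n)\big).$$
Here $M_j$ is a square matrix over $\mathbb K$, $\mathbf f_1$ is constant, and for $j\ge2$ the entries of $\mathbf f_j$ are polynomials of degree at most $d_j$, with $d_j\ge1$. Given $x(0)\in\mathbb K^s$, the *invariant ideal* $\mathcal I$ consists of the polynomials vanishing at $x(n)$ for all $n\ge0$.

Let $\lambda_1,\dots,\lambda_s$ be the eigenvalues of the $M_j$, with multiplicity, and let $\nu$ of them be zero.

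The weights of the introduction satisfy $1=w_1\le\dots\le w_s$. We set $w_0=1$ and write $w_P=\prod_{i\in P}w_i$ for a set of indices $P$. The *weight* of a polynomial is its weighted degree, which is at least its total degree. The $i$-th component of $F$ has weight at most $w_i$. Hence **composition with $F$ does not increase weights**.

The invariants of bounded degree or weight are the solutions of a linear system over $\mathbb K$. Thus bounds on generators descend from $\overline{\mathbb K}$ to $\mathbb K$, and in proving upper bounds we assume $\mathbb K$ algebraically closed. A linear change of variables inside each block preserves degrees and weights, so we also assume
$$F_i=\lambda_ix_i+h_i(x_1,\dots,x_{i-1}),\qquad h_i \text{ of weight at most } w_i. \tag{2}$$

### 2.2 Poly-geometric expressions and multiplicative relations

A *term* is a function $n\mapsto\beta^nn^e$ on $\mathbb Z$, with *base* $\beta\in\mathbb K^*$ and *level* $e\in\mathbb N$. The terms span the algebra $\mathcal E$ of poly-geometric expressions. Distinct terms are linearly independent, even when restricted to all large $n$.

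Let $S$ be the shift $n\mapsto n+1$. For $\lambda\ne\beta$, the operator $S-\lambda$ is bijective on $\beta^n\mathbb K[n]$ and preserves the degree in $n$. The operator $S-\beta$ is surjective on this space and lowers positive degrees by exactly one.

**Lemma 1.** *A finite-dimensional $S$-stable subspace $U\subset\mathcal E$ is spanned by terms. If it contains $\beta^nn^e$ with $e\ge1$, then it contains $\beta^nn^{e-1}$.*

*Proof.* The space $U$ is the sum of its generalized eigenspaces $U\cap\beta^n\mathbb K[n]$. If one of these has an element of degree $e$, applying $S-\beta$ repeatedly gives elements of every smaller degree. $\square$

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_p$ be terms. The ideal of polynomial relations among them is spanned by the binomials $y^a-y^b$ with $\gamma^a=\gamma^b$. It is radical and equidimensional. Its dimension is the rank of the subgroup of $\mathbb K^*\times\mathbb Z$ generated by the pairs (base, level) of the $\gamma_i$.*

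*Proof.* The first claim follows from the linear independence of terms. The ideal is therefore a lattice ideal, and the other claims hold for all lattice ideals in characteristic zero [3, Section 2]. $\square$

**Definition 2.** A *relation* is a vector $v\in\mathbb Z^s$, supported on the indices of non-zero eigenvalues, with $\prod\lambda_i^{v_i}=1$. Write $v=v^+-v^-$ with $v^\pm\in\mathbb N^s$ of disjoint supports. The *degree* of $v$ is $\max(|v^+|,|v^-|)$, where $|\cdot|$ is the sum of the entries.

The *multiplicative relation ideal* $\mathcal M\subset\mathbb K[y_1,\dots,y_s]$ is generated by the binomials $y^{v^+}-y^{v^-}$ and the $y_i$ with $\lambda_i=0$. We put $m=\deg\mathcal M$ and $r=\dim\mathcal M$.

A sum of vectors is *conformal* if no two summands have opposite signs in any coordinate. A non-zero relation is *primitive* if it is not a conformal sum of two non-zero relations. Let $g$ be the largest degree of a primitive relation, or $0$ if there is none.

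By induction on $|v^+|+|v^-|$, every relation is a conformal sum of primitive ones.

For a set $J$ of indices of non-zero eigenvalues, put $\mathcal M_J=\mathcal M\cap\mathbb K[y_j:j\in J]$. This is the ideal of polynomial relations among the $\lambda_j^n$, $j\in J$. Taking the closure of a linear projection does not increase the degree [6], so
$$\deg\mathcal M_J\le m,\qquad \dim\mathcal M_J\le r. \tag{3}$$

The next lemma follows the argument of [16, Chapter 4].

**Lemma 3.** *We have $g\le(s-r)m$.*

*Proof.* Call a non-zero relation $c$ a *circuit* if its support $J$ is minimal and $c$ generates the relations supported on $J$. Then $\mathcal M_J$ is generated by $y^{c^+}-y^{c^-}$ and is radical. By (3), $c$ has degree at most $m$.

The relations form a lattice of rank at most $s-r$. Intersect its real span with the orthant of a primitive relation $v$. The extreme rays of this cone are spanned by circuits. By Carathéodory's theorem, $v$ is a conformal sum $\sum t_jc_j$ of at most $s-r$ positive multiples of circuits.

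If some $t_j\ge1$, then $v=c_j+(v-c_j)$ is conformal, so $v=c_j$. Otherwise $|v^\pm|=\sum t_j|c_j^\pm|\le(s-r)m$. $\square$

### 2.3 Weighted degrees

For a variety $V$ whose coordinates carry weights, let $H_V(D)$ be the dimension of the space of functions on $V$ given by polynomials of weight at most $D$. It is zero for $D<0$. The two lemmas below are standard in nature, and we prove them in the form needed.

**Lemma 4.** *Let $V\subset\mathbb K^p$ be equidimensional of dimension $\rho$, with positive integer weights $w_1\le\dots\le w_p$. The limit $\operatorname{mult}(V)=\lim_{D\to\infty}\rho!\,H_V(D)/D^\rho$ exists, and*
$$w_1\cdots w_\rho\,\operatorname{mult}(V)\ \le\ \deg V\ \le\ w_{p-\rho+1}\cdots w_p\,\operatorname{mult}(V).$$

*Proof.* Fix a monomial order refining the weight. Then $H_V(D)$ counts the standard monomials of weight at most $D$. These monomials form a finite disjoint union of sets $x^a\cdot\{\text{monomials in the } x_i,\ i\in\sigma\}$. To see this, group them by their exponents truncated at a large bound.

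Standard monomials are linearly independent on $V$, and the ordinary Hilbert function of $V$ is asymptotic to $\deg V\cdot D^\rho/\rho!$. Hence $|\sigma|\le\rho$ for each set, and at most $\deg V$ sets have $|\sigma|=\rho$. Each of the latter contributes $1/w_\sigma\le1/(w_1\cdots w_\rho)$ to the limit. This proves existence and the first inequality.

For generic linear forms $\ell_1,\dots,\ell_\rho$, the ring $\mathbb K[V]$ is a finite module of rank $\deg V$ over $\mathbb K[\ell_1,\dots,\ell_\rho]$. After Gaussian elimination, $\ell_j$ involves only $x_1,\dots,x_{p-\rho+j}$, so it has weight at most $w_{p-\rho+j}$.

Choose $\deg V$ polynomials $b_i$ that are independent over $\mathbb K[\ell]$, all of weight at most some $c$. The products $b_i\ell^a$ are linearly independent, so
$$H_V(D)\ge\deg V\cdot\#\Big\{a\in\mathbb N^\rho:\ \sum_j a_jw_{p-\rho+j}\le D-c\Big\}.$$
Letting $D\to\infty$ gives the second inequality. $\square$

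The *top part* of a polynomial is the sum of its terms of highest weight.

**Lemma 5 (weighted Bézout).** *Give $t_1,\dots,t_\rho$ positive rational weights $\theta_j$. Let $\psi_1,\dots,\psi_\rho\in\mathbb C[t]$ have positive weights $b_i$, and suppose that their top parts have no common zero other than the origin. Then a generic fibre of $\psi:\mathbb C^\rho\to\mathbb C^\rho$ has $\prod b_i/\prod\theta_j$ points.*

*Proof.* Scale the weights to integers and substitute $t_j^{\theta_j}$ for $t_j$. The resulting equations have degrees $b_i$ and no solution at infinity. By Bézout's theorem the composite map has degree $\prod b_i$. The substitution has degree $\prod\theta_j$. $\square$

## 3 The invariant ideal of a P-solvable recurrence

We first find coordinates, compatible with the weights, in which every closed form is a single term. We then bound the degree of $\mathcal I$ and the degrees of its generators. Finally we construct recurrences that attain the bounds.

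### 3.1 The shape of the solution

**Lemma 6.** *There is $\xi\in\mathcal E^s$ with $x(n)=\xi(n)$ for all $n\ge\nu$, and $S\xi=F(\xi)$.*

*Proof.* Suppose that $x_1,\dots,x_{i-1}$ agree with elements of $\mathcal E$ for $n\ge n'$. By (2), for $n\ge n'$ we have $x_i(n+1)=\lambda_ix_i(n)+h(n)$ with $h\in\mathcal E$.

If $\lambda_i=0$, then $x_i(n)=h(n-1)$ for $n\ge n'+1$. Otherwise, solve $(S-\lambda_i)\xi_i=h$ and add a multiple of $\lambda_i^n$ so that $\xi_i(n')=x_i(n')$. Thus the threshold increases only at zero eigenvalues. The identity $S\xi=F(\xi)$ holds for large $n$, hence in $\mathcal E$. $\square$

Let $n^*\le\nu$ be the least non-negative integer from which $x$ and $\xi$ agree. Let $\mathcal I_\infty=\{p:p(\xi)=0\}$, with variety $V_\infty$. Then
$$V(\mathcal I)=V_\infty\cup\{x(0),\dots,x(n^*-1)\}. \tag{4}$$

**Proposition 1.** *There are coordinates $z_i=c_ix_i+p_i(x_1,\dots,x_{i-1})$, with $c_i\ne0$ and $p_i$ of weight at most $w_i$, such that:*

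1. *For each $i$, either $z_i(\xi)=0$, or $\lambda_i\ne0$ and $z_i(\xi)=\lambda_i^nn^{e_i}$ for some $e_i\in\mathbb N$. In the second case, $i$ and $z_i$ are called active.*
2. *If $i$ is active and $e_i\ge1$, there is a monomial $P_i$ in the active $z_j$ with $j<i$, of weight at most $w_i$, such that $P_i(\xi)=\lambda_i^nn^{e_i-1}$.*

*Here $z_i$ has weight $w_i$, and every polynomial has the same weight in $z$ as in $x$.*

*Proof.* The last claim holds for any coordinates of this form, since the inverse change has the same form. We construct $z_i$ by induction on $i$. Put
$$U=\{p(\xi_1,\dots,\xi_{i-1}):\ p\text{ has weight at most }w_i\},\qquad U'=U+\mathbb K\xi_i .$$
Both spaces are finite-dimensional. They are $S$-stable by (2), because $F$ does not increase weights. If $\xi_i=p(\xi_1,\dots,\xi_{i-1})\in U$, take $z_i=x_i-p$.

Otherwise, by Lemma 1, exactly one term $\gamma=\beta^nn^e$ of $U'$ lies outside $U$. The terms with base $\beta$ and smaller level lie in $U'$, hence in $U$. So $S$ acts on the line $U'/U$ as multiplication by $\beta$. By (2) it also acts as multiplication by $\lambda_i$, so $\lambda_i=\beta\ne0$. Writing $\gamma=c_i\xi_i+p_i(\xi_1,\dots,\xi_{i-1})$ defines $z_i$, with $e_i=e$.

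By induction, $U$ is spanned by the values at $\xi$ of the monomials of weight at most $w_i$ in the earlier active coordinates. These values are terms, so every term of $U$ is one of them. If $e\ge1$, this applies to $\beta^nn^{e-1}$ and gives $P_i$. $\square$

Let $J$ be the set of active indices with $e_i=0$, and $T$ the set of those with $e_i\ge1$. An *active monomial* is a monomial in the active coordinates. Its *value* is the term obtained by evaluating it at $\xi$, and its base and level are those of its value.

To *lower* an active monomial of positive level is to replace one factor $z_i$, with $i\in T$, by $P_i$. **Lowering keeps the base, decreases the level by one, and does not increase the weight.**

Write $W=V(\mathcal M_J)$, $m_J=\deg W$ and $r_J=\dim W$. If $J$ is empty, $W$ is a point.

**Corollary 1.** *The variety $V_\infty$ is equidimensional. The dimension of $\mathcal I$ is $r_J$ if $T=\emptyset$, and $r_J+1$ otherwise. In particular $\dim\mathcal I\le r+1$.*

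*Proof.* Lowering $z_i$ to level zero shows that each $\lambda_i$, $i\in T$, is a product of elements $\lambda_j$ with $j\in J$. Apply Lemma 2 to the values of the active coordinates, then use (3) and (4). $\square$

### 3.2 The degree of the invariant ideal

**Proposition 2.** *If $T=\emptyset$, then $\operatorname{mult}(V_\infty)=\operatorname{mult}(W)$. Otherwise*
$$\operatorname{mult}(V_\infty)\le\operatorname{mult}(W)\sum_{i\in T}\frac1{w_i}.$$

*Proof.* By Proposition 1, $H_{V_\infty}(D)$ is the number of distinct values of active monomials of weight at most $D$. Likewise, $H_W(D)$ counts the values of those of level zero. This settles the case $T=\emptyset$.

Fix $D$. For $i\in T$ and $a\ge0$, consider the active monomials of weight at most $D$ that have degree at most $a$ in $z_i$ and involve no $z_j$ with $j\in T$, $j>i$. Let $\Sigma_{i,a}$ be the set of their values. This family of monomials is closed under lowering, since $P_j$ involves only indices below $j$. So $\Sigma_{i,a}$ contains, with each term, all terms with the same base and smaller level.

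Let $a\ge1$ and $\beta^nn^e\in\Sigma_{i,a}\setminus\Sigma_{i,a-1}$. This term is the value of a monomial $z_i^aQ$ in the family, where $Q$ has weight at most $D-aw_i$. We make two observations.

* Lowering $Q$ to level zero shows that there are at most $H_W(D-aw_i)$ possible values of $\beta$.
* Lowering one factor $z_i$ shows that $\beta^nn^{e-1}\in\Sigma_{i,a-1}$. Hence $e$ is the least level missing from $\Sigma_{i,a-1}$ for the base $\beta$, and so $\beta$ determines $e$.

Therefore $|\Sigma_{i,a}\setminus\Sigma_{i,a-1}|\le H_W(D-aw_i)$. Summing over $a$, and over $i\in T$ in increasing order, gives
$$H_{V_\infty}(D)\le H_W(D)+\sum_{i\in T}\ \sum_{a\ge1}H_W(D-aw_i).$$
The inner sum is asymptotic to $\operatorname{mult}(W)\,D^{r_J+1}/\big((r_J+1)!\,w_i\big)$. Since $\dim V_\infty=r_J+1$, the claim follows. $\square$

**Lemma 7.** *Let $1\le\rho\le q\le s$. Let $P,Q\subset\{1,\dots,s\}$ be disjoint, with $|P|=\rho-1$ and $|P\cup Q|\le q$. Then*
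$$\frac{w_{s-\rho+1}\cdots w_s}{w_P}\sum_{l\in Q}\frac1{w_l}\le B(\rho,q).$$

*Proof.* Enlarge $Q$ until $|P\cup Q|=q$, and then map $P\cup Q$ increasingly onto $\{1,\dots,q\}$. Neither step decreases the left side.

Suppose that $j\in P$, $l\in Q$ and $l<j$. Exchanging $j$ and $l$ does not decrease it either, because
$$\frac1{w_j}\Big(\frac1{w_l}+R\Big)\le\frac1{w_l}\Big(\frac1{w_j}+R\Big)\qquad(R\ge0).$$
Such exchanges end with $P=\{1,\dots,\rho-1\}$, where equality holds. $\square$

Call the solution *purely exponential* if each $x_i(n)$ is, for all $n\ge0$, a linear combination of terms of level zero.

**Theorem 1.** *Let $\mathcal I$ be the invariant ideal of a P-solvable recurrence, and suppose that $\rho=\dim\mathcal I$ satisfies $1\le\rho\le s-1$.*

*(a) If $m=1$, then $\deg\mathcal I\le B(\rho,s)$. If $m\ge2$, then $\deg\mathcal I\le m\,B(\rho,s-1)$.*

*(b) If the solution is purely exponential, then $\rho\le r$ and $\deg\mathcal I\le m\,B(\rho,\rho)$.*

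*In the remaining cases, $\deg\mathcal I\le m+\nu$ if $\rho=0$, and $\mathcal I=0$ if $\rho=s$.*

*Proof.* If $\rho=0$, then $T=\emptyset$ and $V_\infty$ has $m_J\le m$ points, so (4) gives the claim. The case $\rho=s$ is clear.

Now let $1\le\rho\le s-1$ and put $\omega=w_{s-\rho+1}\cdots w_s$. Let $J_0$ consist of the $r_J$ smallest elements of $J$. Lemma 4 gives
$$\deg V_\infty\le\omega\operatorname{mult}(V_\infty),\qquad\operatorname{mult}(W)\le m_J/w_{J_0}.$$
If $T\ne\emptyset$, put $P=J_0$ and $Q=T$. If $T=\emptyset$, let $Q$ consist of one element of $J_0$, and put $P=J_0\setminus Q$. In both cases $|P|=\rho-1$, and Proposition 2 yields
$$\deg V_\infty\le m_J\,\frac{\omega}{w_P}\sum_{l\in Q}\frac1{w_l}. \tag{5}$$

In case (b) we have $n^*=0$ and $T=\emptyset$. Then $\rho=r_J\le r$, and Lemma 7 with $q=\rho$ gives the bound.

For (a), let $Z$ be the set of indices of zero eigenvalues. These indices are inactive, so $Z$ is disjoint from $J\cup T$. For $l\in Z$ we have $\omega/(w_Pw_l)\ge1$, because $\omega$ is the product of the $\rho$ largest weights. The at most $|Z|$ extra points in (4) can therefore be absorbed into (5):
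$$\deg\mathcal I\le m_J\,\frac{\omega}{w_P}\sum_{l\in Q\cup Z}\frac1{w_l}.$$

If $m_J=1$, Lemma 7 gives $\deg\mathcal I\le B(\rho,s)$. This is the claim for $m=1$. It also suffices for $m\ge2$, since $B(\rho,s)\le2B(\rho,s-1)$.

If $m_J\ge2$, then $W$ is not the whole space $\mathbb K^J$, so $J\ne J_0$. An element of $J\setminus J_0$ lies outside $P\cup Q\cup Z$. Lemma 7 then applies with $q=s-1$, and $m_J\le m$ completes the proof. $\square$

### 3.3 The degrees of generators

**Theorem 2.** *The invariant ideal of a P-solvable recurrence is generated by polynomials of total degree at most*
$$N=\max(w_{s-1}+w_s,\ g\,w_s)$$
*and of weight at most $w_s\max(2,g)$. Moreover $g\le(s-r)m$.*

*Proof.* The last claim is Lemma 3. We first show that $\mathcal I_\infty$ is generated in weight at most $N$.

Call a pair of active monomials *admissible* if they have the same value and both have weight at most $N$. Let $\sim$ be the equivalence relation generated by the moves $CP\leftrightarrow CQ$, where $(P,Q)$ is admissible and $C$ is an active monomial. By Lemma 2, $\mathcal I_\infty$ is generated by the inactive coordinates and the differences of active monomials with equal values. So it suffices to prove that active monomials with equal values are equivalent.

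*Step 1: lowering is well defined on equivalence classes.* Two lowerings of one monomial, at distinct variables $z_i$ and $z_j$, differ by the pair $(P_iz_j,\ z_iP_j)$. This pair is admissible, since $w_i+w_j\le w_{s-1}+w_s$.

Next consider a move $CP\leftrightarrow CQ$ of positive level. If $P$ has positive level, lower both $P$ and $Q$, which gives another admissible pair. Otherwise lower $C$. Either way the lowered monomials are equivalent. Thus lowering induces a map $\partial$ on the classes of positive level.

*Step 2: monomials with equal values are equivalent.* Let $z^a$ and $z^b$ have the same value, of level $h$. Then $b-a$ is a relation. Write it as a conformal sum $v_1+\dots+v_p$ of primitive relations, which are all supported on active indices. Order them so that $\sum_ie_i(v_j)_i$ is non-increasing in $j$.

Put $a_j=a+v_1+\dots+v_j$. Each $a_j$ lies coordinatewise between $a$ and $b$, so $z^{a_j}$ is an active monomial. Let $h_j$ be its level. The sequence $(h_j)$ is concave and $h_0=h_p=h$, so $h_j\ge h$ for all $j$.

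For some monomial $C$ we have $z^{a_{j-1}}=Cz^{v_j^-}$ and $z^{a_j}=Cz^{v_j^+}$. The monomials $z^{v_j^\pm}$ have the same base and weight at most $gw_s$. Lowering the one of higher level $|h_j-h_{j-1}|$ times gives an admissible pair. By Step 1,
$$\partial^{\,h_{j-1}-h}\,[z^{a_{j-1}}]=\partial^{\,h_j-h}\,[z^{a_j}].$$
Chaining these equalities gives $z^a\sim z^b$. This proves the claim for $\mathcal I_\infty$, and the theorem when $n^*=0$.

*Step 3: the initial points.* Suppose that $n^*\ge1$. The points $x(n^*-1)$ and $\xi(n^*-1)$ are distinct and have the same image under $F$. Let $i$ be the first coordinate in which they differ. By (2), $\lambda_i=0$, so $z_i$ is inactive. Thus $z_i$ vanishes at $x(n)$ for $n\ge n^*$. By its triangular form, it does not vanish at $x(n^*-1)$.

For $0\le j<n^*$, the polynomial $z_i\circ F^j$ has weight at most $w_s$. The last $n$ for which it is non-zero at $x(n)$ is $n^*-1-j$. Linear combinations of these polynomials give $\pi_0,\dots,\pi_{n^*-1}$, of weight at most $w_s$, such that $\pi_j(x(n))$ is $1$ for $n=j$ and $0$ for every other $n\ge0$.

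Let $\mathcal I'\subset\mathcal I$ be generated by the polynomials
$$f-\sum_jf(x(j))\,\pi_j\qquad\text{and}\qquad\big(x_l-x_l(j)\big)\,\pi_j,$$
where $f$ ranges over the generators of $\mathcal I_\infty$ found above, $1\le l\le s$ and $0\le j<n^*$. They satisfy the stated bounds on degree and weight.

Modulo $\mathcal I'$, any multiple of $\pi_j$ is a scalar multiple of $\pi_j$. So every element of $\mathcal I_\infty$ is congruent to a linear combination of the $\pi_j$. If the element lies in $\mathcal I$, evaluation at the points $x(j)$ shows that this combination is zero. Since $\mathcal I\subset\mathcal I_\infty$, we conclude that $\mathcal I=\mathcal I'$. $\square$

**Example 1.** Consider the assignment
$$(x_1,x_2,x_3):=(2x_1,\ x_2+x_1^2+1,\ x_3+x_2^2),$$
with $x_1(0)=1$ and $x_2(0)=1/3$. The weights are $1,2,4$ and $m=r=g=1$. Bound (1) is $49$, whereas Theorems 1 and 2 both give $6$. We have $x_1=2^n$, $x_2=x_1^2/3+n$ and
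$$x_3=\frac{x_1^4}{135}+x_1^2\Big(\frac{2n}9-\frac8{27}\Big)+\frac{n(n-1)(2n-1)}6+\text{const}.$$
Substituting $n=x_2-x_1^2/3$ gives the generator of $\mathcal I$, which has degree exactly $6$.

### 3.4 The bounds are attained

**Theorem 3.** *Fix block sizes $n_1,\dots,n_k$ with sum $s\ge2$, and degrees $d_2,\dots,d_k\ge1$. Let $1\le\rho\le s-1$ and $m\ge1$. There are P-solvable recurrences with this block structure, with no zero eigenvalue, and with $\dim\mathcal I=\rho$ and $\deg\mathcal M=m$, of the following two kinds.*

*(a) One has $r=\rho-1$ and attains equality in Theorem 1(a). It is defined over $\mathbb Q$, except that for $\rho=1$ and $m\ge3$ it is defined over the $m$-th cyclotomic field.*

*(b) One is purely exponential, has $r=\rho$, is defined over $\mathbb Q$, and attains equality in Theorem 1(b).*

*Moreover, for every $g\ge1$, there is a recurrence over $\mathbb Q$ with this block structure and this value of $g$ whose invariant ideal is principal, with a generator of degree $\max(w_{s-1}+w_s,\ gw_s)$.*

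*Proof.* Put $\eta=1$ in case (a) and $\eta=0$ in case (b), and let $r=\rho-\eta$. Put $q=s$ if $m=1$, and $q=s-1$ if $m\ge2$. For $i\ge2$ let $\delta_i=w_i/w_{i-1}$. This equals $d_j$ when $x_i$ is the first variable of block $j$, and $1$ otherwise. The recurrences below therefore have the required block structure. By Theorem 1, only lower bounds on $\deg\mathcal I$ are needed.

*The case $r=0$.* Take $x_1:=x_1+1$, and $x_i:=x_i+x_{i-1}^{\delta_i}$ for $2\le i\le q$. If $m\ge2$, add $x_s:=\zeta x_s+x_{s-1}^{\delta_s}$, where $\zeta$ is a primitive $m$-th root of unity. Then $V(\mathcal M)$ consists of $m$ points.

Choose $x_1(n)=n$. For $i\le q$, the sequence $x_i(n)$ is a polynomial of degree $w_i\sum_{l\le i}1/w_l$. If $m\ge2$, choose $x_s(0)$ so that $x_s(n)-\zeta^n$ is a polynomial. That polynomial has degree $w_s\sum_{l\le s-1}1/w_l$. Hence $V(\mathcal I)$ is a union of $m$ distinct curves, each of degree $B(1,q)$.

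From now on $r\ge1$.

*Step 1: the recurrence.* Fix distinct primes $p_1,\dots,p_r$, and let $c$ be a larger prime, which will tend to infinity. Put $\kappa_i=c^{mw_i}$ and
$$\lambda_i=\kappa_i\,p_i^m\quad(i\le r),\qquad\lambda_i=1\quad(r<i\le q),\qquad\lambda_s=cp_1\quad(\text{if }m\ge2).$$
The numbers $\lambda_1,\dots,\lambda_r$ are multiplicatively independent. The variety of $\mathcal M$ is defined by $y_i=1$ for $r<i\le q$, together with $y_s^m=y_1$ if $m\ge2$. It has dimension $r$ and degree $m$. The recurrence is
$$x_1:=\lambda_1x_1,\qquad x_i:=\lambda_ix_i+\kappa_ix_{i-1}^{\delta_i}+\epsilon_i\quad(2\le i\le s),$$
where $\epsilon_{r+1}=\eta$ and all other $\epsilon_i$ are zero.

Let $S$ act on $\mathbb Q[u_1,\dots,u_r,t]$ by $u_i\mapsto\lambda_iu_i$ and $t\mapsto t+1$. Define $\phi_1=u_1$ and
$$(S-\lambda_i)\phi_i=\kappa_i\phi_{i-1}^{\delta_i}+\epsilon_i\qquad(i\ge2).$$
We require $\phi_i-u_i\in\mathbb Q[u_1,\dots,u_{i-1}]$ for $i\le r$, and $\phi_i(0,0)=0$ for $r<i\le q$. These polynomials exist and are unique. Indeed, $S-\lambda_i$ is bijective on $u^a\mathbb Q[t]$ unless $\lambda^a=\lambda_i$. For $r<i\le q$ the only exception is $a=0$, where it is the difference operator. For $i>q$ there is no exception.

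*Step 2: the case $\eta=0$.* Here $\phi_i$ is a weighted homogeneous polynomial $X_i(u)$ of weight $w_i$, where $u_j$ has weight $w_j$. Let $S_0$ act by $u_j\mapsto p_j^mu_j$. On forms of weight $w$ we have $S=c^{mw}S_0$, so
$$S_0X_i=\mu_iX_i+X_{i-1}^{\delta_i},\qquad\mu_i=\lambda_i/\kappa_i. \tag{6}$$
For $i\le r$, neither $\mu_i$ nor $X_i$ depends on $c$. For $i>r$ we have $\mu_i\to0$ as $c\to\infty$. Since $S_0$ is invertible, each $X_i$ converges to a form $X_i^*$. The limits satisfy (6) with coefficients $\mu_i^*$, where $\mu_i^*=0$ for $i>r$.

**Claim.** For $r\le j\le s$, the forms $X^*_{j-r+1},\dots,X^*_j$ have no common complex zero other than the origin.

For $j=r$ this holds because the system is triangular. Let $j>r$ and let $u$ be a common zero. Put $u'_l=u_l/p_l^m$. By (6),
$$0=\mu_i^*X_i^*(u')+X_{i-1}^*(u')^{\delta_i}\qquad(j-r+1\le i\le j).$$
As $\mu_j^*=0$, we get $X_{j-1}^*(u')=0$. Taking $i=j-1,\dots,j-r+1$ in turn, we find that $X^*_{j-r},\dots,X^*_{j-1}$ all vanish at $u'$. By induction $u'=0$, which proves the claim.

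For forms of fixed weights, having no non-zero common zero is an open condition on the coefficients, since it can be tested on the unit sphere. So for $\eta=0$ and large $c$ we obtain:

> $(\ast)$ The polynomials $\phi_{s-\rho+1},\dots,\phi_s$ have weights $w_{s-\rho+1},\dots,w_s$, and their top parts vanish simultaneously only at the origin.

*Step 3: the case $\eta=1$.* We prove $(\ast)$ in the variables $(u,t)$, where $t$ has weight
$$\theta=\Big(\sum_{l=r+1}^q\frac1{w_l}\Big)^{-1}.$$
We keep the forms $X_i$ of Step 2. We have $\phi_i=X_i$ for $i\le r$, and $\phi_{r+1}=X_{r+1}+t$. For $r<i\le q$, induction shows that $\phi_i(0,t)$ has degree exactly $w_i\sum_{l=r+1}^i1/w_l$. Its weight is therefore less than $w_i$ for $i<q$, and equal to $w_q$ for $i=q$.

On monomials involving some $u_j$, the operator $(S-1)^{-1}$ preserves weights, and the shift of $t$ affects only terms of lower weight. By induction, the part of $\phi_i$ of weight $w_i$ is $X_i$ for $i<q$, and $X_q+\tau$ for $i=q$, and there are no terms of higher weight. Here $\tau$ is a non-zero constant times a power of $t$. We regard $\tau$ as a variable of weight $w_q$.

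If $m=1$, the top parts in $(\ast)$ converge, as forms in $(u,\tau)$, to
$$X^*_{s-r},\ \dots,\ X^*_{s-1},\ X^*_s+\tau.$$
At a common zero, the claim gives $u=0$, and then $\tau=0$.

If $m\ge2$, then $q=s-1$. The polynomial $\phi_s$ has weight $w_s$, with top part
$$Y=\kappa_s\sum_{j=0}^{\delta_s}\binom{\delta_s}j\,\tau^{\delta_s-j}\,\big(c^{mjw_{s-1}}S_0-\lambda_s\big)^{-1}\big(X_{s-1}^j\big).$$
Since $\lambda_s=cp_1=o(c^m)$, the rescaled form $(1-\lambda_s)Y/\kappa_s$ converges to $\tau^{\delta_s}$. The limit system is
$$X^*_{s-r},\ \dots,\ X^*_{s-2},\ X^*_{s-1}+\tau,\ \tau^{\delta_s}.$$
At a common zero we have $\tau=0$, and then the claim gives $u=0$. In both cases, $(\ast)$ holds for large $c$ by openness.

*Step 4: counting points.* Fix such a prime $c$. Substitute $u_1=v^m$, where $v$ has weight $1/m$. Define a polynomial map $\Phi$ in the $\rho$ parameters $v,u_2,\dots,u_r$, together with $t$ if $\eta=1$, by
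$$\Phi_i=\phi_i\quad(i\le q),\qquad\Phi_s=\phi_s+v\quad(\text{if }m\ge2).$$
Evaluating $\Phi$ at $v=(cp_1)^n$, $u_i=\lambda_i^n$, $t=n$ gives a solution of the recurrence. It is purely exponential if $\eta=0$.

These parameter sequences are algebraically independent by Lemma 2. Moreover, $\Phi$ has a polynomial left inverse: $x_1,\dots,x_r$ determine $u$, then $x_{r+1}$ determines $t$ if $\eta=1$, and $x_s$ determines $v$ if $m\ge2$. Hence $\Phi$ is an isomorphism from $\mathbb C^\rho$ onto $V(\mathcal I)$.

The extra summand $v$ has weight less than $w_s$, so it does not change the top part. By $(\ast)$ and Lemma 5, fixing the last $\rho$ coordinates generically cuts out exactly
$$\frac{w_{s-\rho+1}\cdots w_s}{(w_1/m)\,w_2\cdots w_r\,\theta^{\eta}}$$
points of $V(\mathcal I)$. This number is $mB(\rho,q)$ if $\eta=1$, and $mB(\rho,\rho)$ if $\eta=0$. A finite linear section of $V(\mathcal I)$ has at most $\deg\mathcal I$ points. This proves (a) and (b).

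*Generators.* Take $\rho=s-1$. The example of (a) with $m=1$ has $g=1$, and its variety is a hypersurface of degree $B(s-1,s)=w_{s-1}+w_s$.

In the example of (b) with $m\ge2$, the relations are generated by $\lambda_s^m=\lambda_1$, so $g=m$. Its variety is a hypersurface of degree $mB(s-1,s-1)=gw_s$. In both cases $\mathcal I$ is principal, with a generator of the stated degree. $\square$

## 4 Computing the whole ideal by interpolation

The interpolation method of [11] takes a degree bound and sample points as input, and then checks its candidates. It may fail, or return only part of the ideal. For P-solvable recurrences, Theorem 2 supplies a bound that makes it complete. Working with weights also gives an exact stopping rule, as in the linear-algebra methods of [7, 13, 14].

**Algorithm 1.**

*Input:* a P-solvable recurrence $F$, an initial value $x(0)$, and an integer $G\ge\max(2,g)$.

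1. Let $\mathcal P_0$ be the space of polynomials of weight at most $Gw_s$.
2. For $j=0,1,2,\dots$, compute $\mathcal P_{j+1}=\{p\in\mathcal P_j:\ p(x(j))=0\}$.
3. As soon as $\mathcal P_{j+1}=\mathcal P_j$, return a basis of $\mathcal P_j$.

By Lemma 3, one may take $G=\max(2,(s-r)m)$. For algebraic eigenvalues, the lattice of relations can be computed by Ge's algorithm [5].

**Proposition 3.** *Algorithm 1 returns generators of $\mathcal I$. With $C=\dim\mathcal P_0$, it uses at most $C$ iterations of the loop and $O(C^3)$ further operations in $\mathbb K$.*

*Proof.* The dimension of $\mathcal P_j$ drops at every step before the last, so the algorithm stops with $j\le C$. Each step costs $O(C^2)$ operations.

Suppose that $\mathcal P_{j+1}=\mathcal P_j$, and let $p\in\mathcal P_j$. Then $p$ vanishes at $x(0),\dots,x(j)$. So $p\circ F$ vanishes at $x(0),\dots,x(j-1)$, and it has weight at most $Gw_s$. Hence $p\circ F\in\mathcal P_j$.

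By induction, $p\circ F^n\in\mathcal P_j=\mathcal P_{j+1}$ for all $n$, and therefore $p(x(n))=0$. Thus $\mathcal P_j=\mathcal I\cap\mathcal P_0$, which generates $\mathcal I$ by Theorem 2. $\square$

## 5 Concluding remarks

For P-solvable recurrences, we have determined the largest degree of an invariant ideal of dimension $1\le\rho\le s-1$, given the block structure and the degree of the multiplicative relation ideal. We have also determined the largest degree needed for generators, given the block structure with $s\ge2$ and $g\ge1$. Symbolic initial values are covered by taking $\mathbb K$ to be a field of rational functions, with degrees counted in the loop variables only.

Two questions remain open here. We do not bound the size of the coefficients of the generators, so Proposition 3 counts arithmetic operations only. We also do not treat loops with branches. The normal form of Proposition 1 rests on Lemma 1, which concerns a single shift, and optimal bounds for several branches would need a replacement for it.
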